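# A Short Proof of a Corrected Stability Theorem for Active Quantized Control of Switched Systems Under DoS Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zuo, Wang, Zhang and Shi proposed an acknowledgment-based quantized controller for switched linear systems under denial-of-service (DoS) attack. Their main theorem derives stability from two inequalities, one on the attack and one on the dwell time. We show that the theorem is false as printed, and that correcting either inequality in the way proposed here does not repair it without the other correction. We then give a short proof of a corrected theorem for the same controller, quantizer and attack model. The switching term of the attack inequality is replaced, and the dwell-time bound grows by at most three sampling periods. As in the original, the initial state and the asynchronous intervals have known bounds. Two conditions that the original uses tacitly are made explicit: the dwell time exceeds the asynchronous bound by one period, and the rate constant for asynchronous periods is no smaller than those for synchronous periods. The conclusion is exponential convergence with Lyapunov stability. The proof weights the quantization range by the attacker's unspent budget, after which two estimates suffice.

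## I. Introduction

A switched system can be stabilized from sampled and quantized measurements if it switches slowly enough. Liberzon [2] showed this with a quantizer that is centered at a predicted state and enlarges its range after each switch. Disturbances were treated in [3].

DoS attacks add packet losses, which are commonly constrained in frequency and duration [4]. For a single mode, the tradeoff between these constraints and the quantization level was studied in [5] and [6]. Switched plants were considered in [7].

The closest work is that of Zhao et al. [1], where an attack can hide a switch from the controller for several periods. Their main result, [1, Theorem 1], concerns a predictor-based design called Strategy 1. Its proof distinguishes eight update cases, derives an averaged bound on the quantization range from four scenarios, and then examines five kinds of Lyapunov steps. We know of no other proof. The argument applies the averaged bound at individual steps, where it fails. It also overlooks that a packet delivered just before a switch does not shrink the range.

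This paper makes three contributions.

1) We show that [1, Theorem 1] is false (Section IV), so it has no proof in its printed form.

2) Under Assumptions 1–5 below, we prove the theorem with both inequalities corrected (Theorem 1). A weighted range contracts in every synchronous period, attacked or not. This removes the scenario analysis and leaves one estimate for each of the two stages between switches.

3) Under the same assumptions, the whole correction can instead be placed in the dwell time (Corollary 1).

The design and its constants are from [1]. The propagation of the range and the argument for Lyapunov stability follow [2], and lost packets are counted as in [6, Lemma 3]. Our weight adapts the auxiliary timers of [8], [9], written as a supremum over the future like the available storage of [10]. No result of these papers is used without proof. The other strategies of [1] are not examined.

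**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | infinity norm and induced matrix norm |
| $\tau_s,\ t_k,\ x_k$ | sampling period, $k\tau_s$, and $x(t_k)$ |
| $\tau_d,\ L$ | dwell time and $\lfloor\tau_d/\tau_s\rfloor$ |
| $M$ | bound on an asynchronous stage, in periods ($N_{\max}$ in [1]) |
| $N,\ x_k^*,\ E_k$ | quantization level, center and range |
| $\delta_k$ | $1$ if the packet at $t_k$ is lost, and $0$ otherwise |

## II. Problem Formulation

The plant is
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u, \tag{1}$$
where $\sigma$ is right-continuous and takes values in a finite set of at least two modes. Gains $K_p$ are given such that each $A_p+B_pK_p$ is Hurwitz.

### A. Quantizer

Let $N\ge3$ be odd. (The update law of [1] is undefined for $N=1$.) Provided that
$$\|x_k-x_k^*\|\le E_k, \tag{2}$$
the encoder cuts this cube into $N$ equal parts along each axis. It sends the index of a box containing $x_k$, together with the current mode and the period of the latest switch. Let $c_k$ be the center of that box. Put $y_k=c_k$ if $\delta_k=0$, and $y_k=x_k^*$ if $\delta_k=1$. Then (2) gives
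$$\|x_k-y_k\|\le N^{\delta_k-1}E_k,\qquad \|y_k-x_k^*\|\le E_k. \tag{3}$$

### B. DoS Attack

Attacks occupy disjoint sets $\{h_j\}\cup[h_j,h_j+\tau_j)$ with $\tau_j\ge0$, and packets sent during an attack are lost. Acknowledgments reveal $\delta_k$ to the encoder. Let $n_D(t,t')$ be the number of attacks starting in $[t',t)$, and let $|\Xi(t,t')|$ be the attacked time in that interval.

**Assumption 1 (Frequency).** For some $n_0\ge0$ and $\tau_D>0$, we have $n_D(t,t')\le n_0+(t-t')/\tau_D$ for all $t>t'\ge0$.

**Assumption 2 (Duration).** For some $\kappa\ge0$ and $T>1$, we have $|\Xi(t,t')|\le\kappa+(t-t')/T$ for all $t>t'\ge0$.

We write
$$\theta=\min\Big\{1,\ \frac1T+\frac{\tau_s}{\tau_D}\Big\},\qquad s=N^{\theta-1},\qquad a=N^{\kappa/\tau_s+n_0+1}.$$

### C. Controller

The controller is
$$u=K_{\hat\sigma}\hat x,\qquad \dot{\hat x}=(A_{\hat\sigma}+B_{\hat\sigma}K_{\hat\sigma})\hat x .$$
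When $\delta_k=0$, it resets $\hat x$ to $c_k$ and $\hat\sigma$ to $\sigma(t_k)$. Let $\hat x_k$ be the value of $\hat x$ at $t_k$ after any reset.

Period $k$ is called *switching* if a switch occurs in $(t_k,t_{k+1}]$. Otherwise it is *synchronous* if $\hat\sigma(t_k)=\sigma(t_k)$, and *asynchronous* if not. In an asynchronous period $\delta_k=1$.

### D. Main Objective

**Assumption 3 (Initialization).** A bound $E_0>0$ with $\|x(0)\|\le E_0$ is known, $x_0^*=\hat x(0^-)=0$, and $\hat\sigma(0)=\sigma(0)$.

**Assumption 4 (Switching).** Switches are at least $\tau_d$ apart. Each switching period is followed by at most $M-1$ asynchronous periods, and $L\ge M+1$.

The indices of consecutive switching periods thus differ by at least $L$, and a synchronous period lies between them. The latter fact is presupposed by the case table of [1].

**Definition 1.** The closed loop is *stable* if the following hold uniformly over the admissible switching signals and attacks.

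(i) There are $C>0$ and $r\in(0,1)$ such that $\|x(t)\|+\|\hat x(t)\|+E_k\le Cr^kE_0$ for all $k$ and $t\in[t_k,t_{k+1})$.

(ii) For fixed $E_0$, we have $\sup_t\|x(t)\|\to0$ as $x(0)\to0$.

## III. Active Quantized Control Strategy

### A. Closed-Loop System

With plant mode $p$ and controller mode $q$, the pair $(x,\hat x)$ has generator
$$\mathcal A_{pq}=\begin{bmatrix}A_p&B_pK_q\\0&A_q+B_qK_q\end{bmatrix}.$$
For $t\in[0,\tau_s]$, define
$$\Phi_{pq}(t)=e^{\mathcal A_{pq}t}e^{\mathcal A_{qq}(\tau_s-t)},\qquad \Phi_{pq}(\tau_s)=\begin{bmatrix}P_p&H_{pq}\\0&Q_q\end{bmatrix}.$$
Thus $\Phi_{pq}(t)$ is the transition matrix over a period that ends $t$ time units after a switch from $q$ to $p$. Here $P_p=e^{A_p\tau_s}$ and $Q_q=e^{(A_q+B_qK_q)\tau_s}$. Since $\mathcal A_{pp}$ preserves the subspace $x=\hat x$, we have $H_{pp}=Q_p-P_p=:B_p^d$.

The matrix that sends $(x_k,x_k-\hat x_k)$ to $x_{k+1}$ is
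$$A^d_{pq}(t)=[\,I\ \ 0\,]\,\Phi_{pq}(t)\begin{bmatrix}I&0\\I&-I\end{bmatrix}.$$
In particular, $A^d_{pq}(\tau_s)=[\,P_p+H_{pq},\ -H_{pq}\,]$. We use the constants
$$\begin{aligned}
&\Gamma_p=\|P_p\|, &&\Gamma=\max_p\Gamma_p,\\
&\Gamma^{(2)}_{pq}=\max_t\|\Phi_{pq}(t)-\operatorname{diag}(Q_q,Q_q)\|, &&\overline\Gamma_2=\max_{p,q}\Gamma^{(2)}_{pq},\\
&\Gamma^{(1)}_{pq}=\max_t\|\Phi_{pq}(t)\|+\tfrac N{N-1}\Gamma^{(2)}_{pq}, &&\overline\Gamma_1=\max_{p\ne q}\Gamma^{(1)}_{pq},\\
&\Gamma^{(3)}_{pq}=\|\Phi_{pq}(\tau_s)\|, &&\beta=s\Gamma,\\
&\mathbb A_{pq}=\max_t\|A^d_{pq}(t)\|, &&g_{pq}=\|A^d_{pq}(\tau_s)\|.
\end{aligned}$$
Note that $\Gamma^{(1)}_{pq}\ge\Gamma^{(3)}_{pq}\ge\Gamma_p>0$.

Fix $\lambda_p\in(0,1)$ and positive $\rho_p,\xi_{pq},\eta_{pq}$ such that, for all $j\ge0$,
$$\|Q_p^j\|\le\rho_p\lambda_p^j,\qquad \left\|\begin{bmatrix}A^d_{pq}(\tau_s)\\0\end{bmatrix}^j\right\|\le\xi_{pq}\eta_{pq}^j .$$
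Taking $j=0$ shows that $\rho_p,\xi_{pq}\ge1$. For a scalar $b>0$, set
$$\begin{aligned}
\nu_p&=\max\{\lambda_p,\ \rho_p\|B_p^d\|+b\}, &\hat\nu_p&=\max\{\rho_p\lambda_p,\ \rho_p\|B_p^d\|+b\},\\
\mu^{(1)}_{pq}&=\mathbb A_{pq}+b+a\overline\Gamma_2, &\mu^{(2)}_{pq}&=\max\{\xi_{pq}\eta_{pq},\ \xi_{pq}g_{pq}+b\},\\
\mu^{(3)}_{pq}&=\max\{\eta_{pq},\ \xi_{pq}g_{pq}+b\}, &\chi_{pq}&=\hat\nu_p\,\mu^{(1)}_{pq}\mu^{(2)}_{pq}\big(\mu^{(3)}_{pq}\big)^{M-2}.
\end{aligned}$$
Then $\hat\nu_p\ge\nu_p$ and $\mu^{(2)}_{pq}\ge\mu^{(3)}_{pq}\ge g_{pq}+b$.

**Assumption 5 (Ordering of rates).** $\mu^{(3)}_{pq}\ge\max\{\nu_p,\nu_q\}$ for $p\ne q$.

When all $\nu_p<1$, this holds as soon as $\eta_{pq}\ge1$, as in the numerical examples of [1]. It can always be arranged by enlarging $\eta_{pq}$. It is not stated in [1], although the comparison with $\nu_p$ is used there when the longest asynchronous stage is taken as the worst case.

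**Remark 1.** The generators printed in [1, (12)] and just after it contain incorrect entries. We use the true transition matrix, which is what $A^d_{pq}$ stands for in [1, (13)]. The counterexamples of Section IV work with either version.

### B. Update Law and Stability

Let $p$ be the plant mode at the end of period $k$, and let $q$ be the controller mode during it. The encoder law [1, (14)–(15)] has the recursive form
$$(x_{k+1}^*,E_{k+1})=\begin{cases}
\big(Q_py_k,\ \ \Gamma_pN^{\delta_k-1}E_k\big)&\text{synchronous},\\[2pt]
\big(Q_qy_k,\ \ \Gamma^{(1)}_{pq}E_k+\Gamma^{(2)}_{pq}\|x_k^*\|\big)&\text{switching},\\[2pt]
\big(P_px_k^*+H_{pq}\hat x_k,\ \ \Gamma^{(3)}_{pq}E_k\big)&\text{asynchronous}.
\end{cases} \tag{4}$$
The three lines are Cases 1–2, 3–6 and 7–8 of [1], respectively.

The decoder follows the first line until a packet reports a switch, and then reruns (4) from the switching period. This is the law written in closed form in [1, (27)–(28)], with mode subscripts read in the order $p,q$. Both ends therefore have the same center and range whenever a packet is decoded.

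In synchronous and switching periods, $\hat x_k=y_k$. This is the reset rule if $\delta_k=0$. If $\delta_k=1$, then either $k=0$ or period $k-1$ is synchronous, and induction gives $\hat x_k=x_k^*$.

**Lemma 1 (No saturation).** Under Assumptions 3 and 4, inequality (2) holds for every $k$.

*Proof.* We use induction on $k$. In a period without a switch,
$$x_{k+1}-x_{k+1}^*=P_p(x_k-y_k), \tag{5}$$
so (3) and $\Gamma_p\le\Gamma^{(3)}_{pq}$ give the claim. In a switching period, $x_{k+1}-x_{k+1}^*$ is the upper block of
$$\Phi_{pq}(t)\begin{bmatrix}x_k-y_k\\0\end{bmatrix}+\big(\Phi_{pq}(t)-\operatorname{diag}(Q_q,Q_q)\big)\begin{bmatrix}y_k\\y_k\end{bmatrix}$$
for some $t$. By (3), its norm is at most $\|\Phi_{pq}(t)\|E_k+\Gamma^{(2)}_{pq}(E_k+\|x_k^*\|)\le E_{k+1}$. ∎

Theorem 1 of [1] asserts stability if $N>\Gamma$, if $\rho_p\|B_p^d\|+b<1$ for all $p$, and if
$$\frac{\tau_s}{\tau_d}\log\frac{\overline\Gamma}{\Gamma^M}+\Big(\frac1T+\frac{\tau_s}{\tau_D}-1\Big)\log N+\log\Gamma\le\log b, \tag{6}$$
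$$\nu_p^{\,\tau_d/\tau_s-M+1}\chi_{pq}\le1\quad\text{for all }p,q. \tag{7}$$
Here $\overline\Gamma$ is the maximum of $(\Gamma^{(3)}_{pq})^{m-1}\Gamma^{(1)}_{pq}$ over $p\ne q$ and $0\le m\le M-1$. Inequality (6) is [1, (29)], and (7) is [1, (30)] after exponentiation. The corrected statement is as follows.

**Theorem 1 (Stability).** Consider (1) with the controller of Section II, the law (4) and an odd $N\ge3$. Suppose that Assumptions 1–5 hold, that $\rho_p\|B_p^d\|+b<1$ for all $p$, and that
$$\frac1{L-M+1}\log\frac{N\overline\Gamma_1}{\Gamma}+\Big(\frac1T+\frac{\tau_s}{\tau_D}-1\Big)\log N+\log\Gamma\le\log b, \tag{8}$$
$$\nu_p^{\,L-M-1}\chi_{pq}\le1\quad\text{for all }p\ne q. \tag{9}$$
Then the closed loop is stable.

The proof rests on the weight
$$w_k=\sup_{l\ge k}N^{\sum_{j=k}^{l-1}(\delta_j-\theta)},$$
which measures how far future losses will exceed their average allowance. It appears only in the analysis, so its dependence on the future is harmless.

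**Lemma 2 (Attack budget).** Under Assumptions 1 and 2,
$$1\le w_k\le a/N,\qquad w_{k+1}\le N^{\theta-\delta_k}w_k. \tag{10}$$

*Proof.* Taking $l=k$ gives $w_k\ge1$. Restricting to $l\ge k+1$ gives $w_k\ge N^{\delta_k-\theta}w_{k+1}$.

The upper bound is trivial if $\theta=1$, so let $\theta<1$ and $l>k$. Let $t'$ be the start of the attack in progress at $t_k$, or $t'=t_k$ if there is none. An interval of length $d$ contains at most $1+d/\tau_s$ sampling instants. Hence
$$\sum_{j=k}^{l-1}\delta_j\le n_D(t_l,t')+\frac{|\Xi(t_l,t')|-(t_k-t')}{\tau_s}\le n_0+\frac\kappa{\tau_s}+\theta(l-k).\qquad∎$$

Define
$$W_k=w_kE_k,\qquad U_k=\|x_k\|+W_k .$$
By (2), (3) and $w_k\ge1$, each of $\|x_k^*\|$, $\|y_k\|$ and $\|x_k-y_k\|$ is at most $U_k$.

**Lemma 3 (The two stages).** Suppose that Assumptions 1–5 hold and $\beta\le b$.

(a) If periods $i,\dots,i+\ell-1$ are synchronous in mode $p$, with $\ell\ge1$, and $1\le v\le(b/\beta)^\ell$, then
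$$\|x_{i+\ell}\|+vW_{i+\ell}\le\hat\nu_p\nu_p^{\ell-1}U_i. \tag{11}$$

(b) If period $k$ contains a switch from $q$ to $p$ and the next $n\ge0$ periods are asynchronous, then
$$U_{k+1+n}\le\big(\mu^{(3)}_{pq}\big)^n\Big[\big(\mu^{(1)}_{pq}-b\big)U_k+N^\theta\Gamma^{(1)}_{pq}W_k\Big]. \tag{12}$$

*Proof.* (a) In a synchronous period, (4) and (10) give $W_{j+1}\le\beta W_j$, because $\delta_j$ cancels. By (5),
$$x_{j+1}=Q_px_j-B_p^d(x_j-y_j),\qquad \|x_j-y_j\|\le W_j .$$
Since $\lambda_p\le\nu_p$ and $\rho_p\|B_p^d\|\le\nu_p-b$,
$$\|x_{i+\ell}\|\le\rho_p\lambda_p^\ell\|x_i\|+(\nu_p-b)\sum_{j=0}^{\ell-1}\nu_p^{\ell-1-j}b^jW_i=\rho_p\lambda_p^\ell\|x_i\|+(\nu_p^\ell-b^\ell)W_i .$$
Adding $vW_{i+\ell}\le b^\ell W_i$ yields (11).

(b) Write $P=P_p$, $Q=Q_q$, $H=H_{pq}$, $g=g_{pq}$ and $\mu=\mu^{(3)}_{pq}$. The block forms in Section III-A give $\|P\|\le g$ and $\|H\|\le\min\{g,\overline\Gamma_2\}$. Using $s\le1$, $s\Gamma\le b$ and $Q=P_q+B_q^d$, we obtain
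$$\begin{aligned}
s\|P\|&\le\min\{g,b\}\le\mu/2,\\
s\|Q\|&\le b+\|B_q^d\|\le\nu_q\le\mu,\\
s\Gamma^{(3)}_{pq}&\le\max\{b+g,\ s\|Q\|\}\le\mu .
\end{aligned}$$

By (4) and (10), each asynchronous period multiplies $W$ by at most $s\Gamma^{(3)}_{pq}\le\mu$. Including the switching period gives
$$W_{k+1+n}\le\mu^n\Big(N^\theta\Gamma^{(1)}_{pq}W_k+\frac aN\overline\Gamma_2U_k\Big).$$

The state satisfies $\|x_{k+1}\|\le\mathbb A_{pq}U_k$ and
$$x_{k+1+n}=P^nx_{k+1}+\sum_{j=0}^{n-1}P^jHQ^{n-j}y_k .$$
The packets at $t_{k+1},\dots,t_{k+n}$ are lost, so $s^{-n}\le w_{k+1}\le a/N$. The $j$th summand therefore has norm at most $2^{-j}\mu^n(a/N)\overline\Gamma_2U_k$, and
$$\|x_{k+1+n}\|\le\mu^n\Big(\mathbb A_{pq}+\frac{2a}N\overline\Gamma_2\Big)U_k .$$
Adding the two bounds and using $N\ge3$ gives (12). ∎

*Proof of Theorem 1.* Since $N\overline\Gamma_1>\Gamma$, condition (8) implies $\beta<b$. Put
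$$v=(b/\beta)^{L-M}>1,\qquad V_k=\|x_k\|+vW_k .$$
Because $N\beta/\Gamma=N^\theta$, condition (8) also implies $N^\theta\overline\Gamma_1\le bv$. The bracket in (12) is thus at most
$$\big(\mu^{(1)}_{pq}-b\big)\|x_k\|+\Big(b+\frac{\mu^{(1)}_{pq}-b}{v}\Big)vW_k\le\vartheta\mu^{(1)}_{pq}V_k .$$
Here $\vartheta\in(0,1)$ can be chosen common to all modes, since $\mu^{(1)}_{pq}>b$ and $v>1$.

Let period $k$ contain a switch from $q$ to $p$, followed by exactly $n\le M-1$ asynchronous periods. Take $k'\ge k+L$ no later than the next switching period, if there is one. Apply (12), and then (11) with $\ell=k'-k-1-n\ge L-M$. Using $\nu_p\le\mu^{(3)}_{pq}\le\mu^{(2)}_{pq}$ and then (9), we get
$$V_{k'}\le\vartheta\,\hat\nu_p\mu^{(1)}_{pq}\big(\mu^{(3)}_{pq}\big)^n\nu_p^{k'-k-n-2}V_k\le\vartheta\,\chi_{pq}\nu_p^{k'-k-M-1}V_k\le\vartheta\,\nu_p^{k'-k-L}V_k .$$
Hence $V_{k'}\le r^{k'-k}V_k$, where $r=\max\{\vartheta^{1/L},\max_p\nu_p\}<1$.

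Up to the first switch, (11) with $v=1$ gives decay at rate $r$. During the $L$ periods after a switch, (11) and (12) bound the growth of $U$ by a constant. Since $U_0\le(1+a)E_0$, we conclude that $U_k\le C'r^kE_0$ for a constant $C'$. Each $\hat x_k$ equals $Q_q^jy_{k-j}$ for some mode $q$ and some $0\le j<M$, and the flow over one period is uniformly bounded. This proves (i).

For (ii), fix $\varepsilon>0$ and choose $K$ with $Cr^KE_0\le\varepsilon$. By (4), $E_k\ge(\min_p\Gamma_p/N)^kE_0$. For small enough $x(0)$, the uncontrolled solution therefore satisfies $\|x(t)\|\le\varepsilon$ on $[0,t_K]$ and $\|x_k\|<E_k/N$ for $k\le K$. As $N$ is odd, induction gives $x_k^*=y_k=\hat x_k=0$ for $k\le K$, so this is the actual solution on $[0,t_K]$. After $t_K$, the bound (i) applies. ∎

**Corollary 1.** Theorem 1 remains valid if (8) is weakened to $\beta\le b$, provided that (9) holds with $\mu^{(1)}_{pq}$ replaced by $\mu^{(1)}_{pq}+N^\theta\Gamma^{(1)}_{pq}$.

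*Proof.* Take $v=1$. The bracket in (12) is at most $\vartheta(\mu^{(1)}_{pq}+N^\theta\Gamma^{(1)}_{pq})U_k$ for some $\vartheta<1$, because $b>0$. The rest of the proof is unchanged. ∎

**Remark 2.** Conditions (6) and (8) differ only in the first term. The factor $N$ in (8) pays for the packet that may be wasted at each switch. Condition (9) holds whenever $\tau_d$ exceeds the bound [1, (30)] by $3\tau_s$. Apart from rounding, its exponent is the one that the proof in [1] itself requires.

If $\overline\Gamma\ge\Gamma^M$, then (6) implies $\beta\le b$. In that case Corollary 1 retains the quantization level and the attack class of [1], at the price of a longer dwell time. We do not claim that our conditions are the weakest possible.

## IV. Counterexamples

Both examples satisfy Assumptions 1–5 and every hypothesis of [1, Theorem 1], yet the state diverges. Example A also satisfies (8), and Example B also satisfies (9).

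In both we have $M=1$ and choose $\xi_{pq}=1$ and $\eta_{pq}=g_{pq}$. Thus $\chi_{pq}=\hat\nu_p\mu^{(1)}_{pq}$.

### A. Example A: Condition (7) Cannot Be Kept

Let $\tau_s=1$, $\lambda=10^{-2}$, $\alpha=\log100$ and $\gamma=5\cdot10^{10}$. Consider the scalar plant
$$A_1=A_2=-\alpha,\quad B_1=[1\ \ 0],\quad B_2=[0\ \ 1],\quad K_1=[0\ \ {-\gamma}]^{\mathsf T},\quad K_2=[-\gamma\ \ 0]^{\mathsf T}.$$
There is no attack, and we set $n_0=\kappa=0$, $T=\tau_D=100$ and $N=a=1001$. The mode alternates at the times $5j+\frac12$, $j\ge0$, so $\tau_d=L=5$.

We have $B_pK_p=0$ and, for $p\ne q$,
$$\Phi_{pq}(t)=\lambda\begin{bmatrix}1&-\gamma t\\0&1\end{bmatrix}.$$
Hence $\Gamma=\lambda$, $B_p^d=0$, $\overline\Gamma_2=\lambda\gamma$, $\overline\Gamma\le\overline\Gamma_1\le3\lambda\gamma$ and $\mathbb A_{pq}=g_{pq}=\lambda(2\gamma-1)$.

Choose $\rho_p=1$ and $\lambda_p=b=\lambda$. Then $\nu_p=\hat\nu_p=\lambda$ and $\mu^{(1)}_{pq}\le1003\lambda\gamma$ for all $p,q$. Conditions (6) and (8) follow from $3\gamma<N^{3.9}$. Condition (7) holds because $1003\lambda^7\gamma=0.5015$.

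The generators printed in [1] give a smaller $\mathbb A_{pq}$ for $p\ne q$, and the same value for $p=q$. Indeed, they are symmetric here with eigenvalues at most $\alpha$, so they yield $\mathbb A_{pq}\le100\sqrt2$. Thus (7) holds under that reading too.

Take $x(0)=E_0$, and suppose that $E_k\le|x_k|$ at some $k=5j$. Then $|c_k-x_k|\le|x_k|/N$ and $|x_k^*|\le2|x_k|$. Since $\lambda^5\gamma=5$,
$$|x_{k+5}|=\lambda^5\Big|x_k-\frac\gamma2c_k\Big|\ge2|x_k|,\qquad E_{k+5}\le\Big(\frac\lambda N\Big)^4\,5\lambda\gamma\,|x_k|\le|x_k| .$$
By induction, $|x_{5j}|\ge2^jE_0$.

### B. Example B: Condition (6) Cannot Be Kept

Let $L$ be a large integer, $\tau_s=1/L$, $\tau_d=1$ and $N=10001$. Consider
$$A_1=I+10J,\quad A_2=I-10J,\quad B_p=I,\quad K_p=-3I,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The mode alternates at the times $j+\tau_s/2$, $j\ge0$. An attack of zero length hits each $t_k$ with $k\not\equiv0,1\pmod L$. Assumptions 1 and 2 hold with $n_0=3$, $\tau_D=1/(L-2)$, $\kappa=0$ and $T=L^2$. Thus $a=N^4$ and $\theta=1-2/L+1/L^2$.

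Choose $\rho_p=\sqrt2$, $\lambda_p=e^{-2/L}$ and $b=e^{-7/L}$. As $L\to\infty$,
$$\Gamma_p=1+11/L+O(L^{-2}),\qquad \|B_p^d\|=3/L+O(L^{-2}).$$
Since $7-3\sqrt2>2$, we have $\nu_p=e^{-2/L}$ and $\hat\nu_p=\sqrt2e^{-2/L}$ for large $L$. Under either reading in Remark 1,
$$\overline\Gamma,\ \mathbb A_{pq},\ g_{pq}\to1,\qquad \overline\Gamma_2\to0,\qquad \mu^{(1)}_{pq},\ \mu^{(3)}_{pq}\to2 .$$

The left sides of (7) and (9) tend to $2\sqrt2e^{-2}<1$. The left side of (6), multiplied by $L$, tends to $11-2\log N<-7.4$, while $L\log b=-7$. So (6), (7) and (9) all hold for large $L$.

Take any $x(0)$ with $0<\|x(0)\|\le E_0/(4N^2)$. In each block of $L$ periods two packets arrive. The first belongs to a switching period, so only the second divides the range by $N$. All other factors in (4) are at least $\Gamma>1$. Since $\Gamma^{L-1}/N\to e^{11}/N>e$, for large $L$ we obtain
$$E_k\ge e^jE_0/N\qquad\text{for }jL\le k<(j+1)L .$$

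As long as $u=0$, the Euclidean norm of the state is $e^t\|x(0)\|_2$. For the same indices $k$, this gives
$$\|x_k\|\le\sqrt2\,e^{j+1}\|x(0)\|<E_k/N .$$
By induction, the state always lies in the interior of the central box, and $x_k^*=y_k=\hat x_k=0$. The input is therefore identically zero, and the state diverges exponentially.

## V. Conclusion

The main theorem of [1] fails as printed for two independent reasons. Its dwell-time bound is too short, and its attack bound ignores a packet wasted at each switch. With both inequalities corrected and under Assumptions 1–5, the same design achieves exponential convergence and Lyapunov stability. Once the range is weighted by the unspent attack budget, the proof reduces to the estimates (11) and (12).
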